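# Sharp Growth Exponents for a Gradient Methodology with Economical Objective Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective functions in data science are often only locally Lipschitz smooth, and their sublevel sets may be unbounded. For such problems, Varner and Patel designed a gradient method that evaluates the objective only at triggering events and compares it with the last $w$ accepted values. They proved that a subsequence of the gradients vanishes when the local Lipschitz rank grows at most quadratically in the gradient norm. We determine the exact growth that this method tolerates. With proportional gradient thresholds, as in their implemented procedure, the critical exponent is $4+2/\lfloor 2w/3\rfloor$ for $w\ge2$. For pointwise bounds on the Hessian, it is $4$. At or below these exponents, the procedure's entire gradient sequence is square summable. Above them, the gradient norms can tend to infinity on a bounded objective. We also show that changing one term of the step size gives a vanishing gradient subsequence with no growth condition.

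## 1. Introduction

In applications such as generalized estimating equations, the objective is costly to evaluate and the gradient is not globally Lipschitz continuous. Varner and Patel [9] address both difficulties by taking several gradient steps between objective evaluations. They then apply a nonmonotone Armijo test, in the spirit of [3], with a window of $w$ values.

Their main result [9, Theorem 3.10], specialized to their procedure in [9, Theorem 4.2], concludes that the gradient norms have limit inferior zero. In the difficult case, where the iterates are unbounded and the step scalings degenerate, it requires the Lipschitz rank to grow at most quadratically in the gradient norm.

Similar restrictions appear elsewhere. A later monotone variant [10] comes with rates for bounded iterates, but its global analysis again uses growth conditions. Li et al. [6] treat nonconvex gradient descent under subquadratic growth. Tyurin [8, §6] allows superquadratic growth by assuming bounded gradients. For max-type nonmonotone line searches, Kanzow and Mehlitz [5] assume uniform continuity on a sublevel set. Jia and Wang [4] remove that assumption, but their guarantees concern runs that have a cluster point.

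*To our knowledge, no existing result determines the growth that such a nonmonotone method can tolerate when its iterates escape to infinity.* We settle this question for the procedure of [9]. For $w\ge2$, let

$$
q=\lfloor 2w/3\rfloor,\qquad p_w=4+2/q .
$$

We make three contributions.

1. We raise the admissible exponent from $2$ to $p_w$, and we cover pointwise quartic growth of the Hessian. We also strengthen the conclusion to square summability of all the gradients (Theorems 3.5 and 4.1). The procedure of [9] has $w=10$, so its exponent becomes $13/3$.
2. We prove that neither $p_w$ nor $4$ can be increased, for any $w\ge2$ (Theorem 5.3).
3. We show that no growth condition is needed for a vanishing gradient subsequence if $w=1$ or if the steps are normalized (Theorems 3.5 and 4.1).

## 2. Problem Formulation

We consider minimizing $F:\mathbb R^n\to\mathbb R$ under the assumptions of [9].

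**Assumption 1.** $F\ge F_{l.b.}$ for some finite $F_{l.b.}$.

**Assumption 2.** $F$ is differentiable, with locally Lipschitz continuous gradient $\dot F$.

We write $\mathcal B(\theta,r)$ for a closed Euclidean ball, $\mathcal L(C)$ for the Lipschitz rank of $\dot F$ on $C$, and $\ddot F$ for the Hessian. The notation $a\lesssim b$ means $a\le cb$, where $c$ may depend on the problem and the run, but not on the iteration indices or the point considered. We write $a\asymp b$ if also $b\lesssim a$.

Our growth condition is a version of the $(r,\ell)$-smoothness of [6], imposed only on a given set.

**Definition 2.1.** For $b,p\ge0$, a set $Y\subset\mathbb R^n$ has *growth $(b,p)$* if there are $r,c>0$ such that

$$
\mathcal L\Big(\mathcal B\big(y,\;r(1+\|\dot F(y)\|)^{-b}\big)\Big)\le c\,(1+\|\dot F(y)\|)^p\qquad\forall y\in Y .
$$

The condition becomes weaker as $b$ or $p$ increases. As in [6], pointwise bounds imply conditions of this form.

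**Lemma 2.2.** *If $F\in C^2$ and $\|\ddot F\|\le c(1+\|\dot F\|)^4$ on $\{F\le a+1\}$, then $\{F\le a\}$ has growth $(3,4)$.*

*Proof.* Let $F(y)\le a$, $H=1+\|\dot F(y)\|$ and $0<r<\min\{1/2,1/(16c)\}$. Follow a segment of length at most $rH^{-3}$ from $y$. As long as $1+\|\dot F\|\le2H$ and $F\le a+1$, we have $\|\ddot F\|\le16cH^4$. Up to that point, $\dot F$ has changed by less than $H$ and $F$ by less than $1$. Hence neither bound is reached, and the Hessian estimate holds on all of $\mathcal B(y,rH^{-3})$. ∎

## 3. The General Method

We recall the method in Subsection 3.1 and analyze it in Subsection 3.2.

### 3.1. The Method

The following description contains Algorithms 3.1 and 4.1 of [9], without the stopping test. The vector $v_j^k$ is the product of their step size and step direction, and the routine generating it may be stateful.

> **Algorithm 3.1.** Fix $\theta_0\in\mathbb R^n$, $w,J\in\mathbb N$, $\rho,\sigma_-\in(0,1)$, $\sigma_+\ge1$ and $\delta_0=1$. For $k=0,1,\dots$:
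>
> 1. Select $\tau^k_{\rm exit},\tau^k_{\rm low},\tau^k_{\rm upp},\tau^k_{\max}$. Let $\tau^k_{\rm obj}$ be the largest value of $F$ at the last $w$ accepted iterates, or at all of them if there are fewer. The point $\theta_0$ counts as accepted.
> 2. Starting at $\psi_0^k=\theta_k$, take steps $\psi^k_{j+1}=\psi^k_j+\delta_kv^k_j$. Stop at the first $j=j_k$ for which $\|\psi_j^k-\theta_k\|>\tau^k_{\rm exit}$, or $\|\dot F(\psi^k_j)\|\notin(\tau^k_{\rm low},\tau^k_{\rm upp})$, or $j=\tau^k_{\max}$.
> 3. If $F(\psi^k_{j_k})<\tau^k_{\rm obj}+\rho\,\delta_k\dot F(\theta_k)^\intercal v_0^k$, accept: set $\theta_{k+1}=\psi^k_{j_k}$ and choose $\delta_{k+1}\in[\delta_k,\sigma_+\delta_k]$.
> 4. Otherwise, reject: set $\theta_{k+1}=\theta_k$ and $\delta_{k+1}=\sigma_-\delta_k$.

Every acceptance advances the window, even if the inner loop returns exactly to its starting point. The proofs in [9] tacitly exclude that event.

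**Standing properties.** The first two properties follow from Properties 1–9 of [9] and are always assumed.

**Property 1.** For every compact $C$, there are constants $0<\underline\beta(C)\le\overline\beta(C)$ with which every $v$ generated at $\psi\in C$ satisfies

$$
-\dot F(\psi)^\intercal v\ge\underline\beta\,\|\dot F(\psi)\|^2,\qquad \|v\|\le\overline\beta\,\|\dot F(\psi)\|. \tag{3.1}
$$

**Property 2.** $\tau^k_{\rm exit}\ge0$, $\;0<\tau^k_{\rm low}<\|\dot F(\theta_k)\|<\tau^k_{\rm upp}$, and $\tau^k_{\max}\in\{1,\dots,J\}$.

In particular, $1\le j_k\le J$.

**Further properties.** The remaining properties are used only where stated. The procedure of [9] has Properties 3, 4 and 6 (see Section 4).

**Property 3.** There is a $\kappa$ such that the iterates of each accepted inner loop lie in some compact set $S$ with $\overline\beta(S)\le\kappa\,\underline\beta(S)$.

**Property 4.** There is a $K$ such that $\tau^k_{\rm upp}\le K\|\dot F(\theta_k)\|$ for all $k$.

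**Property 5.** There are $\beta_1,\beta_2>0$ such that (3.1) holds at every $\psi$ with $\underline\beta=\beta_1/(1+\|\dot F(\psi)\|)$ and $\overline\beta=\beta_2/(1+\|\dot F(\psi)\|)$.

**Property 6.** $\sup_k\delta_k<\infty$, and (3.1) holds with one pair of positive constants at all $\psi$ with $\|\dot F(\psi)\|\le1$.

### 3.2. Global Convergence Analysis

Throughout this subsection, Assumptions 1–2 and Properties 1–2 hold. We also suppose that no $\theta_k$ is stationary, since otherwise the method terminates. The analysis has four steps.

1. *Accepted iterates.* We relate the Armijo test to the decrease of its threshold.
2. *Cluster points.* We show that every cluster point is stationary.
3. *Distance traveled.* We show that the iterates cover only a finite distance while the gradient is not small.
4. *The gradient sequence.* We combine the last two facts.

**Accepted iterates.** We begin with facts that are essentially Lemmas 3.2–3.3 and Theorem 3.4 of [9].

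**Lemma 3.1.**

1. *Given a compact $U$, $\bar\delta>0$ and $N\in\mathbb N$, some closed ball contains every point reached from $U$ by at most $N$ consecutive steps with scalings at most $\bar\delta$.*
2. *Suppose inner loop $k$ lies in a ball on which $\dot F$ is $L$-Lipschitz, and let $s$ be the sum of its step lengths. Then $F(\psi^k_{j_k})\le F(\theta_k)+Ls^2/2$. If its steps satisfy (3.1) and $\delta_kL\overline\beta^{\,2}<2(1-\rho)\underline\beta$, then the loop is accepted.*
3. *Infinitely many inner loops are accepted.*

*Proof.* A step from a ball $C$ has length at most $\bar\delta\,\overline\beta(C)\max_C\|\dot F\|$. Enlarging the ball $N$ times proves part 1.

For part 2, Taylor's theorem gives

$$
F(\psi^k_{j+1})\le F(\psi^k_j)+\delta_k\dot F(\psi_j^k)^\intercal v_j^k+\tfrac L2\|\delta_kv^k_j\|^2 .
$$

The middle term is negative, so summing gives the first claim. Under the condition on $\delta_k$, the right side is less than $F(\psi_j^k)+\rho\delta_k\dot F(\psi^k_j)^\intercal v^k_j$. Summing and using $F(\theta_k)\le\tau^k_{\rm obj}$ gives acceptance.

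If all loops after some time were rejected, they would share a starting point and $\delta_k\to0$. This contradicts parts 1 and 2. ∎

Let $x_0=\theta_0,x_1,\dots$ be the accepted iterates. By *loop $t$* we mean the accepted inner loop from $x_t$ to $x_{t+1}$. Let $d_t$ be its scaling and $s_t$ the sum of its step lengths. Define

$$
G_t=\|\dot F(x_t)\|,\qquad M_t=\max_{\max\{t-w+1,0\}\le i\le t}F(x_i),\qquad h_t=M_t-F(x_{t+1}).
$$

The acceptance test gives $h_t>0$, so $M_t$ is nonincreasing. If (3.1) holds at $x_t$ with constant $\underline\beta$, then

$$
\rho\,d_t\,\underline\beta\,G_t^2\le h_t\le F(\theta_0)-F_{l.b.},\qquad d_{t+1}\le\sigma_+d_t. \tag{3.2}
$$

We use the subsequences introduced in [9]. Let $o_0=g_0=0$. Let $o_i$ be the last index in $\{o_{i-1}+1,\dots,o_{i-1}+w\}$ at which $F(x_\cdot)$ is largest. Let $g_u$ be the first $o_i\ge g_{u-1}+w$.

We call the indices $o_i-1$, $i\ge1$, *anchors*. Any $w$ consecutive indices contain an anchor. Since $F(x_{o_i})=M_{o_{i-1}+w}\ge M_{o_i-1+w}$,

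$$
h_t\le M_t-M_{t+w}\qquad\text{for every anchor }t. \tag{3.3}
$$

For $u\ge1$, put

$$
a_u=g_u-1,\qquad y_u=x_{a_u},\qquad D_u=M_{a_u}-M_{a_{u+1}+w}.
$$

Each $a_u$ is an anchor and $w\le a_{u+1}-a_u\le2w-1$. Hence $D_u\le M_{a_u}-M_{a_{u+2}}$, and therefore $\sum_uD_u<\infty$.

The next lemma carries (3.3) backward from an anchor. Backward induction across the window goes back to [3], and a quantitative version on bounded sets appears in [4, Proposition 5.1]. We need the exact power of the constant.

**Lemma 3.2.** *Let $t'\ge t$ be an anchor and $\Lambda\ge1$. If $F(x_{i+1})-F(x_i)\le(\Lambda-1)h_i$ for $t<i\le t'$, then $h_t\le\Lambda^{t'-t}(M_t-M_{t'+w})$.*

*Proof.* For $t=t'$, this is (3.3). For $t<t'$,

$$
h_t=(M_t-M_{t+1})+h_{t+1}+F(x_{t+2})-F(x_{t+1})\le(M_t-M_{t+1})+\Lambda h_{t+1}.
$$

The claim follows by downward induction on $t$. ∎

**Cluster points.** The following result strengthens part 2a of [9, Theorem 3.10] with no added hypothesis. Its analogue for one-step methods that reset the trial step size is [4, Theorem 4.1].

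**Theorem 3.3.** *Every cluster point of $\{\theta_k\}$ is stationary. In particular, if $\{\theta_k\}$ is bounded, then $\dot F(\theta_k)\to0$.*

*Proof.* Suppose $\bar x$ is a nonstationary cluster point. By Lemma 3.1, it is also a cluster point of $\{x_t\}$. Choose $U=\mathcal B(\bar x,r)$ on which $\|\dot F\|\ge\epsilon>0$.

Let $x_t\in U$. By (3.2), the scalings $d_t,\dots,d_{t+w-1}$ are at most some $\bar\delta$ independent of $t$. So loops $t,\dots,t+w-1$ lie in the ball $C$ that Lemma 3.1 assigns to $(U,\bar\delta,wJ)$. Each of their steps multiplies the gradient norm by at most $1+\mathcal L(C)\bar\delta\,\overline\beta(C)$. Hence these loops satisfy

$$
s_i\lesssim d_iG_i,\qquad F(x_{i+1})-F(x_i)\lesssim s_i^2\lesssim h_i .
$$

Lemma 3.2 gives $h_t\lesssim M_t-M_{t+2w}$. Since $G_t\ge\epsilon$, we also have $d_t+s_t\lesssim h_t$. Therefore

$$
\sum_{t:\,x_t\in U}(d_t+s_t)<\infty .
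$$

Choose $T$ such that $\|x_T-\bar x\|<r/2$ and the terms with $t\ge T$ sum to less than $r/2$. By induction, $x_t\in U$ for all $t\ge T$. Thus $d_t\to0$, and so $\delta_k\to0$.

All late inner loops then lie in $C$ and are accepted, by Lemma 3.1. Hence $\delta_k$ is eventually nondecreasing, a contradiction. ∎

**Distance traveled.** We consider five regimes. The growth conditions are imposed only at the points $y_u$.

| Regime | Properties | Window | Growth of $\{y_u\}$ |
|---|---|---|---|
| A | 3 | any | $(1,2)$ |
| B | 3, 4 | any | $(3,4)$ |
| C | 3, 4 | $w\ge2$ | $(1,p_w)$ |
| D | 3, 4 | $w=1$ | no condition |
| E | 5 | any | no condition |

Bounding distance by objective decrease is classical for monotone methods (see, e.g., [2]), and Regime D uses that argument. When $w\ge2$, the decrease controls only the anchors, and the loops between them may be much longer.

**Lemma 3.4.** *In each regime and for each $\epsilon>0$, we have $\|y_{u+1}-y_u\|\lesssim D_u$ for all sufficiently large $u$ with $\|\dot F(y_u)\|\ge\epsilon$.*

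*Proof.* Fix such a $u$, and let constants depend on $\epsilon$. Write $G=G_{a_u}$, $D=D_u$ and $\mathcal I=\{a_u,\dots,a_{u+1}\}$. The set $\mathcal I$ has at most $2w$ elements.

*Regime E.* For $t\in\mathcal I$, we have $s_t\le J\beta_2d_t\lesssim d_{a_u}$. By (3.2) and (3.3), $D\ge\rho\beta_1d_{a_u}\epsilon^2/(1+\epsilon)$. Hence $s_t\lesssim D$.

*Common estimates for Regimes A–D.* Let $S_t$ be the set that Property 3 gives for loop $t$, and put $\eta_t=d_t\underline\beta(S_t)$. A step of loop $t$ from $\psi$ has length at most $\kappa\eta_t\|\dot F(\psi)\|$.

Applying (3.1) at $x_{t+1}\in S_t\cap S_{t+1}$ gives $\underline\beta(S_{t+1})\le\overline\beta(S_t)$. Thus $\eta_{t+1}\le\kappa\sigma_+\eta_t$. With $\eta=\eta_{a_u}$, (3.2) and (3.3) yield

$$
\eta_tG_t^2\lesssim h_t\lesssim1,\qquad \eta_t\lesssim\eta\quad(t\in\mathcal I),\qquad \eta G^2\lesssim D. \tag{3.4}
$$

Under Property 4, each step of loop $t$ starts where $\|\dot F\|\le KG_t$. In that case,

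$$
s_t\lesssim\eta_tG_t,\qquad s_t^2\lesssim\eta h_t\lesssim\eta\qquad(t\in\mathcal I). \tag{3.5}
$$

Finally, $1+G\asymp G$. So growth $(b,p)$ provides $r',c'>0$ such that $\dot F$ is $c'G^p$-Lipschitz on $\mathcal B(y_u,r'G^{-b})$. We shrink $r'$ so that $r'c'\le1$.

*Regime D.* Here $a_{u+1}=a_u+1$, and $s_{a_u}\lesssim\eta G\lesssim D$.

*Regimes A and B.* Here $b=p-1$, with $p=2$ or $p=4$. On $\mathcal B(y_u,r'G^{1-p})$, the gradient norm is at most $2G$. The loops in $\mathcal I$ contain at most $2wJ$ steps, and each one that starts in this ball has length

$$
\lesssim\eta G=(\eta G^p)\,G^{1-p}.
$$

By induction over these steps, there is a constant $c_*>0$ such that they all stay in the ball whenever $\eta G^p\le c_*$. In that case, $\|y_{u+1}-y_u\|\lesssim\eta G\lesssim D$.

In Regime A, this covers all large $u$, because $\eta G^2\lesssim D_u\to0$. In Regime B, the case $\eta G^4>c_*$ remains. Then (3.4) and (3.5) give

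$$
s_t\lesssim\sqrt\eta\lesssim\eta G^2\lesssim D .
$$

*Regime C.* By (3.4) and (3.5), $s_t\lesssim\sqrt D/G$. Since $D_u\to0$, for large $u$ all loops in $\mathcal I$ lie in $\mathcal B(y_u,r'/G)$. On this ball, $\dot F$ is $L$-Lipschitz with $L=c'G^{p_w}$.

Put $\Lambda=1+c''L\eta$ for a sufficiently large constant $c''$. By (3.5) and Lemma 3.1, for $t\in\mathcal I$,

$$
G_{t+1}\le G_t+Ls_t\le\Lambda G_t,\qquad F(x_{t+1})-F(x_t)\le\tfrac L2s_t^2\le(\Lambda-1)h_t .
$$

Given $t\in\mathcal I$, choose anchors $t'\le t\le t''$ in $\mathcal I$ with $t''-t'\le w$. Moving forward from $t'$ and using (3.3),

$$
s_t^2\lesssim\eta_t^2G_t^2\lesssim\eta\,\eta_{t'}G_{t'}^2\,\Lambda^{2(t-t')}\lesssim\eta D\,\Lambda^{2(t-t')} .
$$

Moving backward from $t''$ with Lemma 3.2,

$$
s_t^2\lesssim\eta h_t\le\eta D\,\Lambda^{t''-t}.
$$

Now $3\min\{2(t-t'),\,t''-t\}\le2(t-t')+2(t''-t)\le2w$. The smaller exponent is an integer, so it is at most $q$. Together with (3.5), this gives

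$$
s_t^2\lesssim\eta\,\min\{1,\;D\Lambda^q\}.
$$

If $\eta\le D^2$, then $s_t\lesssim D$. Suppose instead that $\eta>D^2$. By (3.4), we have $\eta\lesssim D$ and $L^q\lesssim G^{4q+2}\lesssim(D/\eta)^{2q+1}$. Therefore

$$
s_t^2\lesssim\eta D+\eta^{q+1}L^qD\lesssim D^2+D^{2q+2}\eta^{-q}\lesssim D^2. \qquad∎
$$

**The gradient sequence.** We can now prove the main result.

**Theorem 3.5.** *Suppose $F$ satisfies Assumptions 1–2, Algorithm 3.1 has Properties 1–2, and one of Regimes A–E holds. Then either some $\theta_k$ is stationary, or the following statements hold.*

1. *$\liminf_k\|\dot F(\theta_k)\|=0$.*
2. *If $\{y_u\}$ has growth $(b,p)$ for some $b$ and $p$, as it does in Regimes A–C, then $\dot F(y_u)\to0$.*
3. *If Property 6 holds in addition to the hypothesis of part 2, then $\inf_k\delta_k>0$ and*
$$
\sum_{k=0}^\infty\|\dot F(\theta_k)\|^2<\infty .
$$
*In particular, $\dot F(\theta_k)\to0$, and the run reaches $\|\dot F(\theta_k)\|\le\epsilon$ within $o(\epsilon^{-2})$ objective and gradient evaluations as $\epsilon\to0$.*

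*Proof.* Fix $\epsilon\in(0,1]$. If $\|\dot F(y_u)\|\ge\epsilon$ for all large $u$, then $\{y_u\}$ converges by Lemma 3.4. Its limit is a nonstationary cluster point, contrary to Theorem 3.3. Hence $\|\dot F(y_u)\|<\epsilon$ infinitely often, which proves part 1.

For part 2, there are $r_0,L_0>0$ such that $\dot F$ is $L_0$-Lipschitz on $\mathcal B(y_u,r_0)$ whenever $\|\dot F(y_u)\|\le1$. Given $u$, let $u'\ge u$ be the first index with $\|\dot F(y_{u'})\|<\epsilon$. By Lemma 3.4,

$$
\|y_u-y_{u'}\|\lesssim\sum_{i\ge u}D_i\to0 .
$$

So $\|\dot F(y_u)\|\le\epsilon+L_0\|y_u-y_{u'}\|$ for large $u$. As $\epsilon$ is arbitrary, part 2 follows.

For part 3, let $\bar\delta=\sup_k\delta_k$, and let $\underline\beta,\overline\beta$ be the constants of Property 6. Call *block $u$* the set of inner loops, accepted or not, that start at some $x_t$ with $a_u\le t<a_{u+1}$. Every iterate in block $u$ is reached from $y_u$ by at most $2wJ$ consecutive steps.

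Consider a step from $\psi\in\mathcal B(y_u,r_0/2)$ with $\|\dot F(\psi)\|\le\min\{1,r_0/(2\bar\delta\overline\beta)\}$. Its length is at most $\bar\delta\overline\beta\|\dot F(\psi)\|$, and it multiplies the gradient norm by at most $\Lambda_0=1+L_0\bar\delta\overline\beta$. Since $\dot F(y_u)\to0$, induction over the steps shows that, for large $u$, every iterate $\psi$ of block $u$ satisfies

$$
\psi\in\mathcal B(y_u,r_0/2),\qquad\|\dot F(\psi)\|\le\Lambda_0^{2wJ}\|\dot F(y_u)\|\le1 .
$$

By Lemma 3.1, a late loop is therefore accepted whenever $\delta_k<2(1-\rho)\underline\beta/(L_0\overline\beta^{\,2})$. Hence $\inf_k\delta_k>0$. Since $\delta_k$ is also bounded above, the number of consecutive rejections is bounded, and so is the size of each block. By (3.2) and (3.3), $\|\dot F(y_u)\|^2\lesssim D_u$. Summing over the blocks gives square summability.

Finally, let $k_\epsilon$ be the first $k$ with $\|\dot F(\theta_k)\|\le\epsilon$. By dominated convergence,

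$$
\epsilon^2k_\epsilon\le\sum_k\min\{\epsilon^2,\|\dot F(\theta_k)\|^2\}\to0 .
$$

Each outer iteration uses one objective evaluation and at most $J$ gradient evaluations. ∎

**Remark 3.6.** Part 2c of [9, Theorem 3.10] encloses inner loop $k$ in a compact set $C_k$. It lets $C_u'$ be the union of these sets over the loops started at $x_{g_{u-1}},\dots,x_{g_u-1}$. It then assumes a ratio condition on $C'_u$, which implies Property 3, together with

$$
\mathcal L(C_u')\le c_0+c_1\big(F(x_{g_{u-1}})-F_{l.b.}\big)^{w_1}+c_2\|\dot F(y_u)\|^{w_2} \tag{3.6}
$$

for some $w_1\ge0$ and $w_2\in[0,2]$.

Suppose each $C_k$ contains a ball of fixed radius about $\theta_k$. This holds for the sets constructed in [9] when the exit radius is a positive constant. Then (3.6) implies that $\{y_u\}$ has growth $(0,w_2)$. Thus Regime A covers $w_2\le2$ with no further property, and Regime C covers $w_2\le p_w$ under Property 4. We make no claim about (3.6) for arbitrarily thin sets $C_k$.

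## 4. The Step Size Procedure

The procedure implemented in [9, Algorithm 4.1] uses $w=10$, exit radius $10$, $J=100$, $\delta_k\le1$ and $\tau^k_{\rm upp}=\sqrt{20}\,\tau^k_{\rm low}$. At a point $\psi$ with $G=\|\dot F(\psi)\|$, it takes $v=-\alpha\dot F(\psi)$, where

$$
\alpha=\min\left\{\frac{(\tau^k_{\rm low})^2}{G^3+\frac12G^2\hat L+10^{-16}},\ \frac1{G+\frac12\hat L+10^{-16}}\right\}+10^{-16}. \tag{4.1}
$$

Here $\hat L\ge0$ is computed from earlier iterates and gradients. The sets $C_k$ used in [9, Theorem 4.2] are balls of radius at least $11$.

**Theorem 4.1.** *Apply this procedure to an $F$ satisfying Assumptions 1–2, and suppose no iterate is stationary. Then $\sum_k\|\dot F(\theta_k)\|^2<\infty$ in each of the following cases.*

1. *The iterates are bounded.*
2. *Inequality (3.6) holds with $w_2\le13/3$.*
3. *$F\in C^2$ and $\|\ddot F\|\le c(1+\|\dot F\|)^4$ on $\{F\le F(\theta_0)+1\}$.*

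*Suppose instead that $w$ is set to $1$, or that the last term of (4.1) is replaced by $10^{-16}/(1+G)$. Then $\liminf_k\|\dot F(\theta_k)\|=0$ with no growth condition, and (3.6) with any $w_2$ gives square summability.*

*Proof.* Since $10^{-16}\le\alpha\le10^{16}+10^{-16}$ and $\delta_k\le1$, Properties 1, 3 and 6 hold. The procedure keeps $\|\dot F(\theta_k)\|$ strictly between its positive thresholds [9, Lemma 4.1]. So Property 2 holds, and Property 4 holds with $K=\sqrt{20}$.

In case 1, $\{y_u\}$ has growth $(0,0)$, so Regime A applies. Case 2 falls in Regime C by Remark 3.6, because $p_{10}=13/3$. Case 3 falls in Regime B by Lemma 2.2.

Setting $w=1$ gives Regime D. With the modified last term,

$$
10^{-16}\le(1+G)\alpha\le10^{16}+10^{-16},
$$

so Properties 5 and 6 hold and Regime E applies. Theorem 3.5 gives all the conclusions. ∎

The case $w=1$ also covers the monotone method of [10], once its initial scaling is absorbed into $v$.

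## 5. Sharpness of the Exponents

Fix $w\ge2$ and any deterministic instance of Algorithm 3.1 with the following features.

- It accesses $F$ only through the gradients at the points $\psi_j^k$ and the values at $\theta_0$ and the points $\psi^k_{j_k}$.
- Its steps are $v=-\beta\dot F(\psi)$, with $\beta$ chosen in a fixed interval $[\underline\beta,\overline\beta]\subset(0,\infty)$.
- Both gradient thresholds lie within a fixed factor $K>1$ of $\|\dot F(\theta_k)\|$.

The unmodified procedure of Section 4 is such an instance. After a translation, $\theta_0=0$. Let $\mathbf e$ be the first coordinate vector.

As in [1, 7, 10], we prescribe data along a run and then interpolate. Our run consists of cycles of $w$ steps, designed so that both the forward and the backward estimates of Regime C are nearly attained. Cycle $m$ covers a distance of order $1/m$ and lowers the objective threshold by a summable amount.

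**Lemma 5.1.** *Let $\nu\in(0,1/2)$, $N\in\mathbb N$ and $P_m=m^\nu$. There exist a bounded $f\in C^\infty(\mathbb R)$, a closed set $E\subset\mathbb R$, and a partition of $\mathbb R$ into consecutive intervals $I_1,I_2,\dots$ with the following properties.*

1. *$I_1$ is a left half-line, and $|I_m|\asymp1/m$ for $m\ge2$.*
2. *On $I_m$,*
$$
|f'|\lesssim\frac{m^2}{P_m},\qquad|f''|\lesssim m^{2+2(1-\nu)/q},\qquad|f''|\lesssim\frac{m^{2+2/N}}{P_m}(1+|f'|). \tag{5.1}
$$
3. *$E\cap I_m$ has finitely many components. For some $\varrho_m\asymp m^{-2}P_m$, the function $f$ is affine with slope at most $-P_m$ on the $\varrho_m$-neighborhood of each component. All these neighborhoods are disjoint.*
4. *If $F(x\mathbf e)=f(x)$ and $\dot F(x\mathbf e)=f'(x)\mathbf e$ for all $x\in E$, then the run on $F$ stays in $E\mathbf e$, its steps have bounded length, $\delta_k\to0$, and $\|\theta_k\|\to\infty$.*

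*Proof.* *Constants.* Write $\sigma=\sigma_-$. Choose $N_0\in\mathbb N$ with $\sigma^{N_0/2}\overline\beta<\underline\beta$, and set

$$
c_1=\sigma^{N_0+1}\underline\beta,\quad c_2=4\sigma_+^w\overline\beta,\quad c_3=c_2/\sqrt\sigma,\quad R_m=2\max\{K,c_3/c_1\}\,m^{(1-\nu)/q}.
$$

For $0\le i\le w$, let $\lambda_i=\min\{iq/(w-q),\,w-i\}$. Since $w/2\le q\le2w/3$, this sequence rises from $0$ to $q$ by increments in $[1,2]$, and then returns to $0$ by increments of $-1$. Define

$$
G_{m,i}=P_mR_m^{\lambda_i}\quad(0\le i<w),\qquad V_0=0,\qquad V_m=V_{m-1}-c_2m^{-2}P_m^2 .
$$

Then $\max_iG_{m,i}\asymp m$. The sequence $\{V_m\}$ is bounded because $\nu<1/2$.

*The run.* Cycle $m$ has accepted iterates $x_{m,0}<\dots<x_{m,w}=x_{m+1,0}$, with $x_{1,0}=0$. The instance determines their positions as we supply the data

$$
\begin{aligned}
&f'(x_{m,i})=-G_{m,i}\quad(0\le i<w),\qquad f(0)=0,\qquad f(x_{m,1})=V_m,\\
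&f(x_{m,i+1})=V_m-c_2m^{-2}G_{m,i}^2\quad(1\le i<w).
\end{aligned}
$$

Rejections will occur only at $x_{m,0}$. At a rejected trial point, we supply the value and slope of the affine function

$$
x\mapsto V_{m-1}+G_{m,1}(z_m-x),\qquad z_m=x_{m,0}+c_3m^{-2}P_m. \tag{5.2}
$$

Each step raises or lowers the gradient norm by a factor of at least $R_m/2\ge K$. Hence every inner loop ends after one step.

Let $\delta$ be the scaling on arrival at $x_{m,0}$. The trials $j=0,1,\dots$ from this point have lengths $r_j\in[\underline\beta,\overline\beta]\,\delta\sigma^jP_m$. We take $x_{m,1}$ to be the first trial point with

$$
\delta\sigma^j\le m^{-2}\qquad\text{and}\qquad r_j\le\sqrt\sigma\,\min_{i<j}r_i ,
$$

where the second condition is vacuous for $j=0$.

Let $j_0$ be the first index meeting the first condition. Each later trial that fails the second condition leaves $\min_{i\le j}r_i$ at least $\sqrt\sigma$ times its previous value. If trials $j_0+1,\dots,j_0+N_0$ all failed, we would get $\overline\beta\sigma^{N_0}\ge\sigma^{N_0/2}\underline\beta$, contrary to the choice of $N_0$. So the selected index is at most $j_0+N_0$, and it is $0$ if $\delta\le m^{-2}$.

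By induction on $m$, the selected scaling lies in $[\sigma^{N_0+1}m^{-2},m^{-2}]$. All scalings in cycle $m$ then lie in $[\sigma^{N_0+1}m^{-2},4\sigma_+^wm^{-2}]$. Thus

$$
\text{every trial from }x_{m,i}\text{ has length in }[c_1,c_2]\,m^{-2}G_{m,i}. \tag{5.3}
$$

We check that the acceptance test behaves as intended. At $x_{m,0}$, the objective threshold equals $V_{m-1}$. Trials before the selected one lie to the left of $z_m$, so their values are at least $V_{m-1}$ and they are rejected. At $x_{m,i}$ with $1\le i<w$, the window contains $x_{m,1}$, so the threshold is at least $V_m$. By (5.3), the decrease required at $x_{m,i}$ is at most $\rho c_2m^{-2}G_{m,i}^2$. Hence every intended iterate is accepted.

The rejected points lie in

$$
Q_m=\big[x_{m,0}+\sigma^{-1/2}(x_{m,1}-x_{m,0}),\ z_m\big].
$$

By (5.3) and the choice of $R_m$, we have $x_{m,2}-x_{m,1}\ge2c_3m^{-2}P_m$. So $Q_m$ lies in the left half of $(x_{m,1},x_{m,2})$.

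Define $f$ on $Q_m$ by (5.2). Let $E$ be the union of the accepted iterates and the intervals $Q_m$. Let $I_1=(-\infty,x_{2,0})$ and $I_m=[x_{m,0},x_{m+1,0})$ for $m\ge2$. Parts 1 and 4 follow from (5.3), the bounds on the scalings, and determinism.

*Interpolation.* Consider a gap $(a,a+s)$ of $E$ between $x_{m,i}$ and $x_{m,i+1}$. Let $A_0,A_1$ be the slopes prescribed at its ends, and let $\Delta$ be the prescribed increment of $f$. Then

$$
s\asymp m^{-2}G_{m,i},\qquad|A_0|+|A_1|\lesssim R_m^2G_{m,i},\qquad|\Delta|\lesssim m^{-2}R_m^2G_{m,i}^2 . \tag{5.4}
$$

The first estimate follows from (5.3) and the position of $Q_m$. The second holds because one step raises the gradient norm by a factor of at most $R_m^2$. The third holds because the gradient norm at the preceding iterate is at most $R_mG_{m,i}$, and (5.2) varies by at most $c_3m^{-2}R_m^2P_m^2$ on $Q_m$. Since $G_{m,i}\lesssim m$, we also have $s(|A_0|+|A_1|)+|\Delta|\lesssim1$, and all prescribed values are bounded.

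Take a smooth even $\omega_0:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. Put $\omega=\omega_0^N$, so that $|\omega'|\lesssim\omega^{1-1/N}$. On the gap, set

$$
f'(a+s\xi)=A_0\,\omega(\xi)+A\,\omega(\xi-\tfrac12)+A_1\,\omega(\xi-1),\qquad A=\frac{\Delta}{s\int\omega}-\frac{A_0+A_1}2 .
$$

This matches the data at both ends, and it makes $f$ affine on the outer eighths of the gap. On $(-\infty,0]$, set $f'=-\omega$. Then $f$ is smooth and part 3 holds.

Let $\bar A=\max\{|A_0|,|A|,|A_1|\}$. Since $s\bar A\lesssim1$, the function $f$ is bounded, and $\bar A\lesssim1/s\lesssim m^2/P_m$. By (5.4), $|f''|\lesssim\bar A/s\lesssim m^2R_m^2$. At most one of the three bumps is nonzero at any point, so

$$
|f''|\lesssim s^{-1}\bar A^{1/N}|f'|^{1-1/N}.
$$

These estimates give (5.1) on the gaps. On $E$ and on $(-\infty,0]$, (5.1) is immediate. ∎

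Part 1 has a consequence that we use twice. If $x\in I_m$, $x'\in I_{m'}$ and $m'>m$, then $x'-x\gtrsim\log(m'/(m+1))$. Hence, for each fixed $r$,

$$
x\in I_m,\quad x'\in I_{m'},\quad|x-x'|\le r\quad\Longrightarrow\quad m\asymp m'. \tag{5.5}
$$

To obtain a pointwise bound on the Hessian, we must deal with the zeros of $f'$. We use a second dimension to keep the gradient large there.

**Lemma 5.2.** *Let $p>4$, and apply Lemma 5.1 with $\nu p\ge2+2/N$. There is a bounded $F\in C^2(\mathbb R^2)$ with $\|\ddot F\|\lesssim1+\|\dot F\|^p$ everywhere, such that $F(x,0)=f(x)$ and $\dot F(x,0)=(f'(x),0)$ for all $x\in E$.*

*Proof.* Let $W$ be the convolution of $\sum_mP_m\mathbf 1_{I_m}$ with a fixed, nonnegative, compactly supported mollifier. Then $W\ge1$. By (5.5), $W\asymp P_m$ on $I_m$, and $|W'|+|W''|\lesssim W$.

Choose $B>1$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, is supported in $[-B,B]$, and satisfies $|\chi'|\sup|f|\le1/2$.

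*A bounded function that is steep along the axis.* Let $\Theta$ be the odd $C^2$ function with $\Theta(\xi)=\tan((\xi-B)_+^3)$ for $0\le\xi<B+(\pi/2)^{1/3}$. Then $\Theta'\ge0$ and $|\Theta''|\lesssim1+(\Theta')^2$. With $\varepsilon=1/W$, the equation

$$
y=\varepsilon(x)\Phi+\Theta(\Phi)
$$

defines a bounded $C^2$ function $\Phi(x,y)$. It equals $W(x)y$ on the strip $\Sigma=\{|W(x)y|\le B\}$. Differentiation gives

$$
\Phi_y=(\varepsilon+\Theta')^{-1},\qquad\Phi_x=-\varepsilon'\Phi\Phi_y,\qquad\nabla\Phi_y=-\Phi_y^2\,(\varepsilon'\mathbf e+\Theta''\nabla\Phi).
$$

The functions $\varepsilon'$, $\varepsilon''$, $\Phi$ and $\Theta'\Phi_y$ are bounded. Hence $\|\nabla\Phi_y\|\lesssim1+\Phi_y^3$. Differentiating the formula for $\Phi_x$ then gives $\|\nabla^2\Phi\|\lesssim1+\|\nabla\Phi\|^3$.

*Inserting $f$.* Let $\zeta=W(x)y$ and $F_1=\Phi+\chi(\zeta)f(x)$. Outside $\Sigma$, we have $F_1=\Phi$, so the required bound holds there.

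On $\Sigma$, with $x\in I_m$, we have $|\zeta_x|\lesssim1$ and $\|\nabla\zeta\|+\|\nabla^2\zeta\|\lesssim W$. Moreover,

$$
\partial_yF_1=W(1+\chi'f)\ge W/2,\qquad\partial_xF_1=\chi f'+O(1).
$$

Thus $P_m+\chi|f'|\lesssim\|\nabla F_1\|$. Using (5.1) and $m^{2+2/N}\le P_m^p$,

$$
\|\nabla^2F_1\|\lesssim W^2+W|f'|+\chi|f''|\lesssim P_m^p+P_m^{p-1}\chi|f'|\lesssim\|\nabla F_1\|^p .
$$

*Correcting the gradient on $E$.* For each component $Q$ of $E\cap I_m$, choose a smooth cutoff $\phi_Q$ that equals $1$ on $Q$, is supported in its $\varrho_m$-neighborhood, and satisfies $|\phi_Q^{(i)}|\lesssim\varrho_m^{-i}$ for $i\le2$. For a small constant $\mu>0$, define

$$
F=F_1-\sum_Q\phi_Q(x)\,W(x)\,y\;\omega\!\left(\frac y{\mu\varrho_m}\right).
$$

The summands have disjoint, locally finite supports and are uniformly bounded.

On the support of a summand, $|Wy|\lesssim\mu m^{-2}P_m^2$. So $F_1=Wy+f$ there when $\mu$ is small, and

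$$
|\partial_xF-f'|\lesssim W|y|/\varrho_m\lesssim\mu P_m .
$$

Fix $\mu$ so small that $\|\dot F\|\ge P_m/2$ on these supports. Since $f''=0$ there,

$$
\|\ddot F\|\lesssim W/\varrho_m\lesssim m^2\le P_m^p\lesssim\|\dot F\|^p .
$$

Elsewhere, $F=F_1$. Finally, on $E\times\{0\}$ we have $F=f$, $\partial_xF=f'$ and $\partial_yF=W-W=0$. ∎

**Theorem 5.3.** *Let $w\ge2$, and fix any instance described at the start of this section. In each of the following cases, there is a bounded $F\in C^2(\mathbb R^n)$ with the stated property on which $\|\dot F(\theta_k)\|\to\infty$.*

1. *Let $p>p_w$ and $n\ge1$. For every $r>0$, there is a $c_r$ with $\mathcal L(\mathcal B(\theta_k,r))\le c_r\|\dot F(\theta_k)\|^p$ for all $k$.*
2. *Let $p>4$ and $n\ge2$. There is a $c$ with $\|\ddot F\|\le c(1+\|\dot F\|)^p$ on $\mathbb R^n$.*

*Proof.* In case 1, $p/2>2+1/q$. So we can choose $\nu<1/2$ with $\nu p\ge2+2(1-\nu)/q$. Take $f$ from Lemma 5.1 and set $F(\theta)=f(\mathbf e^\intercal\theta)$. If $\mathbf e^\intercal\theta_k\in I_m$, then $\|\dot F(\theta_k)\|\ge P_m$. By (5.1) and (5.5),

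$$
\mathcal L(\mathcal B(\theta_k,r))\le c_r\,m^{2+2(1-\nu)/q}\le c_rP_m^p\le c_r\|\dot F(\theta_k)\|^p .
$$

In case 2, choose $\nu<1/2$ and $N$ with $\nu p\ge2+2/N$. Use the function of Lemma 5.2 in the first two coordinates.

In both cases, parts 3 and 4 of Lemma 5.1 give $\|\dot F(\theta_k)\|\to\infty$. ∎

In case 1, the steps have bounded length, so the sets $C_k$ can be taken to be balls of one fixed radius. Then (3.6) holds with $w_2=p$. Hence part 2c of [9, Theorem 3.10] becomes false for every $w_2>p_w$.

## 6. Conclusion

We determined how fast the local Lipschitz rank may grow before the procedure of Varner and Patel fails. The critical exponent is $4+2/\lfloor2w/3\rfloor$ for their growth condition, and it is $4$ for pointwise Hessian bounds in dimension at least two. The gradients are square summable at the critical exponents and can diverge at every larger exponent. A monotone test or normalized steps remove the need for a growth condition.

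Two questions remain open. Our $o(\epsilon^{-2})$ estimate is for a fixed run and is not uniform over a class of problems. We also have not identified the critical exponent for instances without Property 4.
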